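# A Short Variance Proof for AHash When Densification Copies Only from Occupied Bins

Claude

*Autonomous unpublished manuscript*

## Abstract

One Permutation Hashing estimates Jaccard similarity from $k$ bins, and optimal densification (OOPH) fills each empty bin from a random occupied one. Amortization Hashing (AHash) first lets an empty bin borrow from a fixed partner. The main theorem of the AHash paper asserts that its variance never exceeds that of OOPH, but the algorithm leaves open whether a bin that has borrowed may then be copied.

If only originally occupied bins may be copied, as in OOPH, we prove the theorem for every $k$ and every pair of non-empty sets. The proof is one sampling identity and a three-case comparison. If borrowing bins may also be copied, as the original proof assumes, the theorem is false: it fails for two elements and 14 bins. For that rule, with equal bins of even length, we recover the inequality when the union has at least $6k/5$ elements. All results assume a uniformly random permutation and independent uniform densification probes.

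## 1 Introduction

### 1.1 Background

MinHash (Broder, 1997) estimates the similarity of two sets by comparing $k$ coordinated samples. One Permutation Hashing (OPH; Li et al., 2012) draws these samples from the $k$ bins of a single permutation, and densification supplies values for the bins left empty. The paper *AHash: A Load-Balanced One Permutation Hash*, cited here as [AH], adds a borrowing step before densification. Its main result, Theorem 3, is

$$\operatorname{Var}(\hat J_{\rm AHash})\le \operatorname{Var}(\hat J_{\rm OOPH}). \tag{1}$$

### 1.2 Prior Art and Its Limitations

**Reusing a sample is known to raise the variance.** Shrivastava & Li (2014) express the joint match probability of two bins through the probability that they reuse the same sample. For two empty bins, OOPH (Shrivastava, 2017) brings the latter down to $1/m$, where $m$ is the number of occupied bins. Our identity (4) is a summed form of their observation. Later densification schemes (Mai et al., 2019; Li et al., 2019) improve on OOPH by other means.

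**The existing argument for (1) is computational and has a false step.** The only argument we know is that of [AH]. It splits a second moment into four sums, estimates them with occupancy probabilities, imports the OOPH variance formula, and differentiates in the number of non-empty bins. Its inequality (34) fails because a borrowed value can equal the lender's own value (see Section 4).

**The statement has two readings.** The text of [AH] prescribes densification in the manner of OOPH, whose algorithm copies only from originally occupied bins. We call this *Rule O*. The calculation in [AH] instead lets densification copy from every bin that is filled after borrowing. We call this *Rule F*. We make no claim about which rule the released code implements.

### 1.3 Our Solution: Counting Collisions

Apply the sketch to the union of the two sets, and say that two bins *collide* if they hold the same value. The variance is a non-decreasing affine function of the expected number of collisions.

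In OOPH, an empty bin collides with exactly one occupied bin, and with any other empty bin with probability exactly $1/m$. Under Rule O, both statements hold with "at most" in place of "exactly". This proves (1) without an occupancy probability or a formula for either collision count.

### 1.4 Key Contributions

1) We give a short, self-contained proof of (1) under Rule O, for all non-empty sets and all $k$. (Theorem 3)

2) We show that (1) is false under Rule F, so no proof at full strength exists for that reading. (Section 4)

3) Under Rule F, with equal bins of even length, we prove (1) when $|S_1\cup S_2|\ge 6k/5$. When first the universe and then $k$ tend to infinity, the exact threshold is about $0.451k$. (Theorem 4)

The first contribution needs only Proofs A.1 and A.3.

## 2 Preliminaries

### 2.1 Formal Definitions of OPH and OOPH

Let $\pi$ be a uniformly random permutation of $\{0,\dots,D-1\}$. Partition its range into fixed bins $\Omega_0,\dots,\Omega_{k-1}$. For a non-empty set $S$, bin $i$ is **occupied** if $\pi(S)$ meets $\Omega_i$, and **empty** otherwise. These two words always refer to the state before any borrowing or copying.

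- OPH gives each occupied bin the value $\min(\pi(S)\cap\Omega_i)$.
- OOPH also lets each empty bin $i$ probe bins $g(i,1),g(i,2),\dots$ and copy the value of the first occupied one (Shrivastava, 2017, Algorithm 1).

All sets share the same probes. The probes are uniform on the $k$ bins, mutually independent, and independent of $\pi$. This is the idealization behind the probability $1/m$ used by Shrivastava (2017) and [AH].

### 2.2 Estimating Similarity

For non-empty sets $S_1,S_2$, put

$$U=S_1\cup S_2,\qquad I=S_1\cap S_2,\qquad f=|U|,\qquad J=|I|/f.$$

A scheme with final bin values $h_i(S)$ gives the estimator

$$\hat J=\frac1k\sum_{i=0}^{k-1}1\{h_i(S_1)=h_i(S_2)\}. \tag{2}$$

## 3 Algorithm

### 3.1 Amortization Hashing

We restate the scheme of [AH, Section 3.1 and Eq. (8)]. Split bin $i$ into two **cells**. The **home cell** $H_i$ consists of the positions with the parity of $i$, and the **spare cell** $G_i$ consists of the rest.

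Pair the bins as $\{0,1\},\{2,3\},\dots$, and write $i'$ for the partner of $i$. If $k$ is odd, the last bin has no partner, and for it we read $G_{i'}=\emptyset$.

Bin $i$ takes the minimum of $\pi(S)$ in the first of the cells

$$H_i,\quad G_i,\quad G_{i'}$$

that $\pi(S)$ meets. If this is the third cell, the bin is **amortized**. Occupied and amortized bins together are called **filled**.

### 3.2 Two Densification Rules

Each remaining bin $i$ is **densified** using the probes $g(i,1),g(i,2),\dots$

- **Rule O:** it copies the value of the first *occupied* bin probed.
- **Rule F:** it copies the value of the first *filled* bin probed.

We write $\hat J_O$ and $\hat J_F$ for the resulting estimators.

In Section 4 and Theorem 4 only, we assume **equal cells**: $D=2kL$ and the bins are intervals of length $2L$, so that each cell has $L$ positions.

## 4 A Counterexample for Rule F

### 4.1 Setup

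Take equal cells with any $L\ge1$. Let $k=14$, $S_1=\{a\}$ and $S_2=\{a,b\}$, so $J=1/2$. Then $\hat J=N/14$, where $N$ counts the bins holding $\pi(a)$ in the sketch of $\{a,b\}$. By symmetry $EN=7$.

Suppose $a$ and $b$ hold $u$ and $v$ bins before densification, and each of the other $n=14-u-v$ bins picks $a$ with probability $p$. Conditionally on this,

$$E(N-7)^2=np(1-p)+(u+np-7)^2.$$

### 4.2 Exact Variances

If $a$ and $b$ land in the same cell, this quantity is 49 in all three schemes. Otherwise their cells form a uniformly random pair of distinct cells among the 28. Table 1 lists the cases, up to exchanging $a$ and $b$.

Table 1: Values of $E(N-7)^2$, given that the two cells are distinct.

| Placement | Probability | $(u,v)$ in AHash | OOPH | Rule O | Rule F |
|---|---|---|---|---|---|
| Same bin | 1/27 | (1,1) | 49 | 36 | 3 |
| Partner bins | 2/27 | (1,1) | 3 | 3 | 3 |
| Different pairs, both home | 6/27 | (1,1) | 3 | 3 | 3 |
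| Different pairs, one spare | 12/27 | (2,1) | 3 | 3 | 71/9 |
| Different pairs, both spare | 6/27 | (2,2) | 3 | 5/2 | 5/2 |
| **Mean** | | | **381/81** | **333/81** | **410/81** |

Hence $\operatorname{Var}(\hat J_F)>\operatorname{Var}(\hat J_{\rm OOPH})$. The cause is the fourth row, where one element is held twice and Rule F copies it with probability $p=2/3$.

More bins do not help. As $k\to\infty$, the fourth case has probability tending to $1/2$, and in it $\hat J_F$ concentrates at $2/3$ or $1/3$. In the third and fifth cases it concentrates at $1/2$, and the remaining cases have vanishing probability. Thus $\operatorname{Var}(\hat J_F)\to1/72$, whereas $\operatorname{Var}(\hat J_{\rm OOPH})\to0$.

### 4.3 The False Step

For general sets with $0<J<1$, put $\tilde J=(|I|-1)/(f-1)$. Suppose the sketch of $U$ has $M$ filled bins, among which $d$ amortized bins repeat their partner's value. By Proof A.1 below, the expected number of ordered pairs of distinct filled bins that both match, given $\pi(U)$, is

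$$M(M-1)J\tilde J+2dJ(1-\tilde J).$$

Inequality (34) of [AH] bounds the mean of this expression, given $M$, by the first term alone. That fails whenever $d>0$ has positive conditional probability, under either rule.

## 5 Conclusion

With ideal randomness, AHash never has larger variance than OOPH if densification copies only from occupied bins, and a comparison of collisions is enough to prove it. Copying from amortized bins is also safe for sufficiently large sets, but on sparse sets it can leave an error that does not vanish as $k$ grows.

## References

[AH] *AHash: A Load-Balanced One Permutation Hash.* Anonymous manuscript.

A. Z. Broder. On the resemblance and containment of documents. *Compression and Complexity of Sequences*, 1997.

K. Kang, A. Hood and B. H. W. Wong. Understanding circulant permutation to extend the CMinHash estimator. arXiv:2610.18551, 2026.

P. Li, X. Li and C.-H. Zhang. Re-randomized densification for one permutation hashing and bin-wise consistent weighted sampling. *NeurIPS*, 2019.

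P. Li, A. Owen and C.-H. Zhang. One permutation hashing. *NIPS*, 2012.

T. Mai, A. Rao, M. Kapilevich, R. Rossi, Y. Abbasi-Yadkori and R. Sinha. On densification for minwise hashing. *UAI*, 2019.

C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

A. Shrivastava. Optimal densification for fast and accurate minwise hashing. *ICML*, 2017. arXiv:1703.04664.

A. Shrivastava and P. Li. Improved densification of one permutation hashing. *UAI*, 2014. arXiv:1406.4784.

## A Theoretical Analysis

We work in the model of Section 2. Bin states refer to the sketch of $U$. Write $Y=\pi(U)$ and $y_i=h_i(U)$. Let $m$ be the number of occupied bins and $t$ the number of amortized bins.

**Theorem 1 (*Unbiasedness*).** *In OOPH, and in AHash under either rule, $\Pr[h_i(S_1)=h_i(S_2)]=J$ for every $i$. Hence $E\hat J=J$.*

**Proof A.1** This is the argument of Broder (1997). Fix the probes. Bin $i$ scans a list of regions that does not depend on $S$, each in increasing order, and returns the first point of $\pi(S)$ it finds. The lists are:

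- OOPH: $\Omega_j$ for $j=i,g(i,1),g(i,2),\dots$
- Rule O: $H_i,G_i,G_{i'}$, followed by $H_j,G_j$ for $j=g(i,1),g(i,2),\dots$
- Rule F: $H_j,G_j,G_{j'}$ for $j=i,g(i,1),g(i,2),\dots$

The scan ends almost surely. If $y_i$ lies in both $\pi(S_1)$ and $\pi(S_2)$, both sets return it. Otherwise exactly one of them does. Therefore

$$h_i(S_1)=h_i(S_2)\iff y_i\in\pi(I). \tag{3}$$

Given $Y$ and the probes, the points $y_i\in Y$ are fixed, while $\pi(I)$ is a uniformly random $|I|$-subset of $Y$. So the event in (3) has conditional probability $J$. ∎

**Theorem 2 (*Fewer Bins to Densify*).** *For every $\pi$, the number of bins that have no value for either set before densification is no larger in AHash than in OPH.*

**Proof A.2** A bin has no value for either set exactly when it has no value for $U$. The two counts are therefore $k-m-t$ and $k-m$. ∎

**Theorem 3 (*Variance under Rule O*).** *For every $k\ge1$ and all non-empty $S_1,S_2$,*

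$$\operatorname{Var}(\hat J_O)\le\operatorname{Var}(\hat J_{\rm OOPH}).$$

**Proof A.3** If $f=1$, both variances are zero, so assume $f\ge2$.

*Step 1: variance counts collisions.* In any of the three schemes, let $C$ be the number of ordered pairs $(i,j)$, including those with $i=j$, such that $y_i=y_j$.

Condition on $Y$ and the probes. The indicators of (3) for bins $i$ and $j$ have covariance $J(1-J)$ if $y_i=y_j$. Otherwise their covariance is

$$J\,\frac{|I|-1}{f-1}-J^2=-\frac{J(1-J)}{f-1}.$$

Sum over the $k^2$ pairs. The conditional mean of $\hat J$ is the constant $J$, so averaging gives

$$\operatorname{Var}(\hat J)=\frac{J(1-J)}{f-1}\left(\frac{f\,E[C]}{k^2}-1\right). \tag{4}$$

*Step 2: amortization does not increase the expected number of collisions.* Now condition on $Y$ only. In both OOPH and Rule O, the occupied bins hold $m$ distinct values, and each densified bin independently draws one of them uniformly. In OOPH, every empty bin is densified. There are three kinds of pairs of distinct bins.

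- **Two occupied bins** never collide in either scheme.
- **An empty bin and an occupied bin.** Each empty bin collides with exactly one occupied bin in OOPH. Under Rule O it collides with at most one, because their values are distinct.
- **Two empty bins** collide with probability exactly $1/m$ in OOPH. Under Rule O, if both are amortized, their values come from different partners and so differ. Otherwise one of them is uniform on $m$ values and independent of the other, so they collide with probability at most $1/m$.

Thus $E[C]$ is no larger under Rule O than in OOPH, and (4) gives the theorem. ∎

Step 1 is the textbook variance computation for sampling without replacement. Kang et al. (2026) use a related sampling viewpoint to simplify the analysis of circulant MinHash.

The remaining result concerns Rule F and is not used above.

**Theorem 4 (*Variance under Rule F*).** *Assume equal cells.*

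*(a) If $f\ge6k/5$, then $\operatorname{Var}(\hat J_F)\le\operatorname{Var}(\hat J_{\rm OOPH})$.*

*(b) Let $q_*$ be the unique root in $(0,1)$ of*

$$\varphi(q)=\frac1{1+q}-q+(1-q^3)^2,$$

*and put $\lambda_*=-2\ln q_*\approx0.451$. Take the variances in the limit $L\to\infty$, and then let $k\to\infty$ with $0<J<1$ and $f/k\to\lambda\in(0,\infty)$. For all large $k$, Rule F has strictly smaller variance than OOPH if $\lambda>\lambda_*$, and strictly larger variance if $\lambda<\lambda_*$.*

**Proof A.4** Put $M=m+t$, $e=k-M$ and $K=k(k-1)$. An amortized bin $i$ repeats its partner's value exactly when $Y\cap H_{i'}=\emptyset$. Let $d$ count such bins.

No other distinct filled bins collide, so two independent uniform draws from the filled bins agree with probability $\gamma=(M+2d)/M^2$. Under Rule F, therefore,

$$E[C\mid Y]=\gamma M^2+2e\gamma M+e(e-1)\gamma+e=\gamma(K+M)+e.$$

The same formula with $M=m$ and $d=0$ describes OOPH. Subtracting the Rule F value from the OOPH value gives

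$$\Delta=t\left(\frac{K}{mM}+1\right)-2d\,\frac{K+M}{M^2}. \tag{5}$$

By (4), it suffices to determine the sign of $E\Delta$.

*(a)* Call the set of occupied bins, together with the set of amortized bins, the *type* of $Y$. Condition on the type, so that $Y$ is uniform among the $f$-sets of that type.

If $t=0$, then $\Delta=0$. Otherwise $m+1\le M\le k$, which gives $(k-1)M\ge km$ and $K+M\le k^2$. Hence

$$\Delta\ge\frac{k^2}{M^2}\left[t\left(1+\frac{M^2}{k^2}\right)-2d\right]. \tag{6}$$

We bound the conditional mean of $d$ by a standard switching count. Fix an amortized bin $i$. Among the $f$-sets of the given type, let $A$ count those that miss $H_{i'}$, and let $B$ count those that meet it.

In a set counted by $A$, reserve one point in each occupied bin, taking it from the spare cell if that bin's partner is amortized. Move any of the other $f-m$ points to any of the $L$ positions of $H_{i'}$. This preserves the type and produces a set counted by $B$.

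Each resulting set arises from at most $2mL$ moves, since the moved point is its only point in $H_{i'}$ and came from an occupied bin. So $(f-m)LA\le2mLB$.

With $x=m/k\le1$, the probability that bin $i$ repeats its partner's value is therefore

$$\frac{A}{A+B}\le\frac{2m}{f+m}\le\frac{2x}{x+6/5}\le\frac{1+x^2}{2}.$$

The last inequality follows from

$$\left(x+\tfrac65\right)(1+x^2)-4x=\left(x-\tfrac23\right)^2\left(x+\tfrac{38}{15}\right)+\tfrac{10-9x}{135}>0.$$

Summing over the amortized bins gives $2E[d\mid\text{type}]\le t(1+M^2/k^2)$. By (6), $E\Delta\ge0$.

*(b)* The quantity $\Delta$ depends only on which cells $Y$ meets. In the limit $L\to\infty$, the $f$ elements choose among the $2k$ cells independently and uniformly. Put $q=e^{-\lambda/2}$. Any $j$ specified cells are all missed with probability $(1-j/(2k))^f\to q^j$, so

$$Em/k\to1-q^2,\qquad Et/k\to q^2(1-q),\qquad Ed/k\to q^3(1-q).$$

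Changing one element's cell changes each of $m,t,d$ by at most 2. For any function $Z$ of $f$ independent variables with this property, the bounded differences inequality (McDiarmid, 1989) states that

$$\Pr[|Z-EZ|\ge s]\le2\exp\left(-s^2/(2f)\right).$$

Deviations of size $\varepsilon k$ thus have exponentially small probability. Also $|\Delta|\le k^2$, because $\Delta$ is a difference of two numbers in $[0,k^2]$. We may therefore pass to the limit in (5):

$$\frac{E\Delta}{k}\to q^2(1-q)\left[\frac{1}{(1-q^2)(1-q^3)}+1-\frac{2q}{(1-q^3)^2}\right]=\frac{q^2(1-q)}{(1-q^3)^2}\,\varphi(q).$$

Each of the three terms of $\varphi$ is strictly decreasing on $[0,1]$, with $\varphi(0)=2$ and $\varphi(1)=-1/2$. So $q_*$ exists and is unique, and the limit is positive for $\lambda>\lambda_*$ and negative for $\lambda<\lambda_*$. ∎
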